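# On the optimal convergence factor of relaxation methods with bounded multipliers for random sparse augmented systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented systems; GSOR method; SSOR method; Optimal convergence factor; Lower bound.

**Abstract.** The best convergence factor per pass over the matrix is determined for augmented systems with $A=I$ and a random sign matrix $B$ of size $dN\times cN$, having $c$ nonzeros per row and $d>c$ per column, in the limit of large $c$. The competing methods are all linear algorithms that use $O(N)$ operations with bounded multipliers, hold $o(N)$ entries of $B$ at a time, and move data along these entries or along sparse auxiliary links that carry little information about $B$. Orderings and multipliers may be tuned to $B$, and no numerical stability is assumed. Let $\rho$ be the optimal GSOR factor and define $r$ by $\rho^2=r^2\log(r^{-2})/(1-r^2)$. For large fixed $c$, a fixed number $t$ of passes and $N\to\infty$, every such method leaves a relative error of at least $r^{(1+\varepsilon)(t+1)}$ on a Gaussian right-hand side. A cyclic GSOR method converges with factor at most $r+\varepsilon$. Since $\rho^2\le r<\rho$, the rate of GSOR can be improved within this class, but at most doubled.

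## 1. Introduction

We consider the augmented system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1}$$

with $A\in R^{m\times m}$ symmetric positive definite and $B\in R^{m\times n}$ of rank $n$. Such systems arise in least squares, constrained optimization and incompressible flow [2].

Many relaxation methods have been designed for (1). Let $Q$ be a positive definite approximation of $B^TA^{-1}B$, and let $\kappa$ be the ratio of the extreme eigenvalues $\mu$ of $Q^{-1}B^TA^{-1}B$. Golub et al. [3] introduced the SOR-like method. Bai et al. [4] introduced the GSOR method and found its optimal convergence factor,

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2}$$

Darvishi and Hessari [5] and Wu et al. [6] added a backward sweep. Sun and Wang [1] obtained the GMSSOR method by dividing $Q$ between the two triangular parts in the ratio $\alpha:1-\alpha$, and asked for the best $\alpha$. Their eigenvalue relation can be written as

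$$\lambda^2-[1+(1-\omega)^2-\tau\mu]\lambda+(1-\omega)^2=0,\qquad \tau=\frac{\omega^2(2-\omega)^2}{(1-\alpha\omega)[1-(1-\alpha)\omega]}.$$

This is the GSOR relation with renamed parameters, so no $\alpha$ improves on (2). The same ceiling has been met in other families of splittings [7].

The question behind this work is whether some other splitting, ordering or set of parameters can do essentially better. The lower bounds of Nemirovsky and Yudin [8], Dereziński et al. [9] and Shamir [10] do not answer it. They count matrix-vector products, and they do not let the method be designed with knowledge of the matrix. Triangular solves can be stronger than products: on the model elliptic problem, SSOR preconditioning reduces the condition number to the order of its square root [11].

In this paper we answer the question for $A=I$ and random sparse sign matrices $B$ with large fixed row and column counts. We allow every linear algorithm in Definition 1, with any fixed number of passes over $B$, and let the dimension tend to infinity. The best factor per pass is the root $r\in(0,1)$ of

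$$\rho^2=\frac{r^2\log(r^{-2})}{1-r^2},\tag{3}$$

where $\rho$ is given by (2) with $Q=I$. Theorem 1 attains this factor and Theorem 2 is the matching lower bound. In particular, the order $\sqrt\kappa\log(1/\delta)$ of the number of passes needed for accuracy $\delta$ cannot be lowered in this class.

As in Morgenstern's model [12], we bound the multipliers of the algorithm but not its intermediate results. This is the main difficulty. For example, the forward sweep $z_i=2z_{i-1}+b_i$ has the lower triangular matrix with entries $2^{i-j}$, $i\ge j$. Subtracting the rank-one matrix $(2^{i-j})$ leaves a strictly *upper* triangular matrix of norm at most one. So an unstable sweep with a small coarse correction can move information against its own direction, and it is not enough to follow the flow of data. We overcome this by lifting the algorithm to a finite covering graph, supplied by a theorem of Ribes and Zalesskii on free groups [13].

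Several ingredients are borrowed. Approximating a linear circuit by a sparse plus a low-rank matrix goes back to Valiant [14], and controlling small singular values by a determinant is an argument of Lück [15]. The lifting is a finite form of Fell's absorption principle. Locally tree-like structure was used for lower bounds in other models in [16, 17]. Lemma 6 is related to Chase's theorem that cyclic words have the most subsequences [18]. The method of Theorem 1 is Gaussian belief propagation [19] with frozen variances and a serial schedule. A twofold gain from serial schedules is known in decoding [20] and for least squares with two orthonormal column blocks [21].

Section 2 describes the matrices, the class of methods and the cyclic GSOR method. Section 3 proves the two bounds, and Section 4 tabulates the optimal factor.

## 2. Relaxation programs and the cyclic GSOR algorithm

Fix integers $d>c\ge2$. Let $A=I$, $m=dN$, $n=cN$ and

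$$B=(S_{ij})_{1\le i\le d,\ 1\le j\le c},$$

where the $S_{ij}$ are independent, uniformly random, signed $N\times N$ permutation matrices. We write w.h.p. for "with probability tending to one as $N\to\infty$".

The graph $G$ of $B$ has a node $u$ for each row, a node $v$ for each column, and an edge for each nonzero entry. Its edge set $E$ has $cdN$ elements. Put

$$\gamma=\frac{c-1}{d-1}.$$

By Lemma 1 below, the GSOR factor (2) for $Q=I$ tends to $\rho=\sqrt\gamma$.

For any $\gamma\in(0,1)$, define $w>0$ and $r$ by

$$\gamma\int_0^1e^{ws}\,ds=1,\qquad r=e^{-w/2}.\tag{4}$$

This is equation (3). Since $e^{w/2}\le1/\gamma<e^w$, we have $\rho^2\le r<\rho$. Since $\log(1/\gamma)=w/2+O(w^2)$, the ratio $\log r/\log\rho$ tends to $2$ as $\rho\to1$.

For the lower bound we take $q=0$, so that $y^*=\Gamma b$ with $\Gamma=(B^TB)^{-1}B^T$. Before $B$ is drawn, fix a constant $C\ge1$, a sequence $s_N=o(N)$, and a list of $\exp(o(N\log N))$ *auxiliary graphs* on the $m+n$ nodes, each of maximum degree at most $C$.

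**Definition 1.** A *relaxation program* uses one auxiliary graph $H$ from the list and obeys the following rules.

(a) Every scalar is stored at a node. Initially $b_u$ is stored at $u$.

(b) There are at most $CN$ instructions. Each creates a scalar as a linear combination of at most two earlier ones, with multipliers of modulus at most $C$.

(c) The instructions are divided into consecutive steps. Each step *loads* at most $s_N$ edges of $G$. An operand must be stored at the node of the result, or at a node joined to it by an edge of $H$ or by an edge loaded in the current step.

(d) One scalar at each column node is selected, giving a vector $Mb$. The output is $y=(M+R)b$, where $R$ is an arbitrary matrix of rank at most $s_N$.

The program makes *at most $t$ passes* if its steps load at most $t|E|$ edges in total. All its choices may depend on $B$ in any way.

**Remark 1.** The definition covers any fixed number of iterations of the following methods, when their parameters are bounded.

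- GSOR, MSSOR and GMSSOR with diagonal $Q$. They take one pass per iteration when $B$ is loaded column by column.
- Point SOR, SSOR, Kaczmarz sweeps and zero-fill incomplete factorizations with bounded entries and reciprocal pivots. The ordering and the individual relaxation factors may change at every sweep, and the triangular solves may be exponentially ill conditioned.
- Methods with fill-in and $O(N)$ instructions in total, when distant operands are copied along paths of $G$ and those edges are charged. Long-range operations along $H$ cost no passes.
- Any of these with coarse corrections of dimension $o(N)$ inserted, since these change the final linear map by rank $o(N)$.

We now construct the method that attains $r$. Split $B=(B_1,\dots,B_c)$ into its block columns, so that $B_j^TB_j=dI$, and split $y$ and $q$ accordingly. Start from $p_1=\dots=p_c=0\in R^m$. One cycle of the **cyclic GSOR method** performs, for $j=1,\dots,c$ in turn,

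$$\begin{cases}\xi=b-\sum_{i\ne j}p_i,\\[1mm] y_j=\dfrac1d\Big(B_j^T\xi-\dfrac{q_j}{1-\gamma}\Big),\\[2mm] p_j=\dfrac{dB_jy_j-\xi}{d-1}.\end{cases}\tag{5}$$

The current value of $x$ is $(1-c/d)(b-\sum_ip_i)$. The columns of $B_j$ have disjoint supports, so they can be loaded one at a time, and a cycle is one pass.

Let $x^{[l]}$ be the value of $x$ after $l$ block updates. From the second cycle on, eliminating the $p_i$ gives

$$y_j\leftarrow y_j+\frac{B_j^Tx^{[l-1]}-q_j}{d-c},\qquad x^{[l]}=(1-\gamma)(b-By)+\frac{\gamma}{c-1}\sum_{i=1}^{c-1}x^{[l-i]}.$$

This is GSOR applied to one block at a time, with the old $x$ replaced by a moving average.

## 3. Convergence analysis

**Lemma 1 ([22, 23]).** Fix a self-adjoint noncommutative polynomial with matrix coefficients. Its spectrum at the $S_{ij},S_{ij}^T$ converges in probability, in Hausdorff distance, to its spectrum at the generators of a free group and their inverses in the regular representation. The same holds for the unsigned permutations restricted to the complement of the constant vectors.

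In particular, the norm of any fixed polynomial converges. In the free model $G$ becomes a union of $(c,d)$-biregular trees, whose spectrum is recalled in [23]. Hence the extreme singular values of $B$ tend to $\sqrt{d-1}\pm\sqrt{c-1}$. The second singular value of the unsigned matrix $|B|$ tends to $\sqrt{d-1}+\sqrt{c-1}$.

**Lemma 2 (Haagerup's inequality [24]).** If $a$ is a function on a free group supported on words of length at most $D$, then convolution by $a$ has norm at most $(D+1)^{3/2}\|a\|_2$.

We also use the following inequalities, for $f$ convex on $[0,1]$ and $k\ge2$:

$$\frac1{k-1}\sum_{i=1}^{k-1}f\Big(\frac ik\Big)\le\int_0^1f\le\frac1k\sum_{i=0}^{k-1}f\Big(\frac i{k-1}\Big).\tag{6}$$

The first follows from the midpoint rule on $[\frac1{2k},1-\frac1{2k}]$, because the mean of $f$ over an interval centred at $\frac12$ is nondecreasing in its length. The right side of (6) is a convex combination of two trapezoidal rules.

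**Theorem 1.** Let $d>c\ge2$ and $\varepsilon>0$. There is a constant $C'=C'(c,d,\varepsilon)$ such that, w.h.p., the iterates after $k$ cycles of (5) satisfy

$$\|x^{(k)}-x^*\|_2+\|y^{(k)}-y^*\|_2\le C'(r+\varepsilon)^k(\|b\|_2+\|q\|_2)$$

for all $k\ge1$ and all $b,q$.

**Proof.** Substitution shows that $p_j^*=B_jy_j^*-x^*/(d-c)$ is a fixed point of (5), and that it returns $x^*$ and $y^*$. By Lemma 1 its norm is $O(\|b\|_2+\|q\|_2)$. The errors, again written $p_j$, obey

$$p_j\leftarrow-\frac{B_jB_j^T-I}{d-1}\sum_{i\ne j}p_i.$$

Let $\Omega$ be the matrix of one cycle. Index component $u$ of $p_j$ by the unique edge $(u,v)$ with $v$ in block $j$. The update becomes

$$p(u,v)\leftarrow\frac1{d-1}\sum_{u'\sim v,\ u'\ne u}\ \ \sum_{v'\sim u',\ v'\ne v}\pm\,p(u',v').\tag{7}$$

Consider (7) in the free model. Since the graph is a forest, the terms on the right depend on disjoint sets of initial values. Let $a_l$ be the sum of the squared coefficients of a value produced by update $l$, as a linear form in the initial values. Then

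$$a_l=\frac\gamma{c-1}\sum_{i=1}^{c-1}a_{l-i}\quad(l\ge1),\qquad a_l=1\quad(l\le0).$$

By (4), (6) and induction, $a_l\le e^{-wl/c}$.

Thus $\Omega^k$ is a $cd\times cd$ matrix over the group algebra whose entries have word length at most $2ck$ and $\ell^2$ norm at most $r^{k-1}$. By Lemma 2, its norm in the free model is at most $cd(2ck+1)^{3/2}r^{k-1}$.

Choose $k_0$ for which this bound is less than $(r+\varepsilon)^{k_0}$. By Lemma 1, w.h.p. the finite matrix satisfies $\|\Omega^{k_0}\|_2\le(r+\varepsilon)^{k_0}$. Every block update has norm bounded independently of $N$, so the theorem follows. ■

The lower bound needs four more lemmas.

**Lemma 3 ([13]).** Let $F_1,\dots,F_J$ be finitely generated subgroups of a free group $F$, and let $\mathcal W\subset F$ be a finite set disjoint from the product set $F_1\cdots F_J$. Then there is a homomorphism $\varphi$ from $F$ to a finite group such that $\varphi(\mathcal W)$ is disjoint from $\varphi(F_1\cdots F_J)$.

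**Lemma 4.** Fix $g$ and $\delta>0$. W.h.p., for every $H$ in the list, one can delete at most $\delta N$ edges of $G$ so that no cycle of length at most $g$ in the multigraph $G\cup H$ contains an edge of $G$.

**Proof.** Fix $H$. A cycle of length at most $g$ with $j\ge1$ edges of $G$ consists of $j$ walks in $H$, possibly of length zero, joined by $j$ entries of $B$. There are at most $(C_1N)^j$ candidates, where $C_1=C_1(c,d,C,g)$.

Any $s$ prescribed entries of $B$ are all nonzero with probability at most $(e/N)^s$, because $N!/(N-i)!\ge(N/e)^i$ for $i\le N$. So the probability of finding $k$ such cycles with pairwise disjoint sets of $G$-edges is at most

$$\frac1{k!}\Big(\sum_{j\le g}(eC_1)^j\Big)^k.$$

For $k=\lceil\delta N/g\rceil$ this is $\exp(-(\delta/g)N\log N+O(N))$, which survives a union bound over the list. Now delete the $G$-edges of a maximal family of such cycles. ■

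In particular, for any fixed radius, all but $o(N)$ balls in $G$ are trees.

For $\ell\ge1$ define an $n\times m$ matrix $\Gamma_\ell$ as follows. If the ball of radius $2\ell+3$ about $v$ is a tree and $u$ is at distance $2j+1\le2\ell+1$ from $v$, put

$$\Gamma_\ell(v,u)=\frac{\operatorname{sgn}(v,u)}d\Big(\frac{-1}{d-1}\Big)^j,$$

where $\operatorname{sgn}$ is the product of the entries of $B$ along the path. All other entries are zero. A nonzero row has squared mass $\gamma^j/d$ spread evenly over the nodes at distance $2j+1$.

**Lemma 5.** There is $C_0=C_0(c,d)$ such that, for each fixed $\ell$, w.h.p. $\|\Gamma-\Gamma_\ell\|_F^2\le C_0\gamma^\ell N$. Consequently $\|\Gamma\|_F^2/N$ tends in probability to $\nu=c/(d(1-\gamma))$.

**Proof.** Let $v$ have a tree ball as above, and put $\psi_j=(-1/(d-1))^j/(d(1-\gamma))$. Let $\psi\in R^n$ equal $\operatorname{sgn}(v,v')\psi_j$ at the nodes $v'$ at distance $2j\le2\ell$ from $v$, and zero elsewhere. We have

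$$d\psi_0+d(c-1)\psi_1=1,\qquad \psi_{j-1}+(d+c-2)\psi_j+(c-1)(d-1)\psi_{j+1}=0\quad(j\ge1).$$

So $B^TB\psi-e_v$ is supported at distances $2\ell$ and $2\ell+2$, and has norm $O(\gamma^{\ell/2})$.

By Lemma 1, $\|\Gamma\|_2$ is bounded. Hence $B\psi$ is within $O(\gamma^{\ell/2})$ of row $v$ of $\Gamma$. Since $\psi_j+(c-1)\psi_{j+1}=(1-\gamma)\psi_j$, it is also within $O(\gamma^{\ell/2})$ of row $v$ of $\Gamma_\ell$. The remaining rows contribute $o(N)$. ■

The next lemma limits the speed of every schedule. On a finite set $E$, means $\bar f$ and norms $\|f\|$ refer to the uniform probability measure, and $\Pi f=\bar f$.

**Lemma 6.** Let $\gamma\in(0,1)$ and let $T\ge49$ be an integer. Let $P$ be a doubly stochastic matrix on $E$ with $\|P-\Pi\|\le\lambda:=1/(16T^2)$. Let $E_1,\dots,E_J\subset E$ have at most $|E|/T$ elements each.

Run the chain $P$ from a uniform $e_0$ to obtain $e_0,\dots,e_j$, where the length $j\ge0$ is chosen independently with probability $(1-\gamma)\gamma^j$. Call the trajectory *passable* if $e_i\in E_{k_i}$ for some $k_0\ge k_1\ge\dots\ge k_j$. Then, with $\beta=w(T+1)/(T-1)$,

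$$\Pr(\text{not passable})\ge\exp\big(-\beta(J+T-1)/T\big).$$

**Proof.** Replacing each state by $T$ equally likely copies, we may assume that $T$ divides $|E|$.

Let $Y_k(e)$ be the probability that a trajectory from $e$ is not passable with indices at most $k$. Put $V_k=\gamma PY_k$ for $k\ge1$ and $V_k=1$ for $k\le0$. These functions are nonincreasing in $k$. If $i\le k$ is the last index with $e\in E_i$, then $Y_k(e)=V_i(e)$. If there is no such index, then $Y_k(e)=1$.

For given $k\ge1$, sort the states by decreasing last index and cut them into equal classes $I_0,\dots,I_{T-1}$. At most $j|E|/T$ states belong to one of the last $j$ sets up to $E_k$. Therefore

$$Y_k\ge V_{k-j}\quad\text{on }I_j.\tag{8}$$

Set

$$z_k=e^{-\beta(k+T-1)/T},\qquad w_0=\min(w,1),\qquad\delta=\frac{w_0}{2T},\qquad\zeta=\frac{w_0}{4T^{3/2}}.$$

We prove by induction that $D_k:=\|(z_k-V_k)_+\|\le\zeta z_k$. For $2-T\le k\le0$ we have $D_k=0$.

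For $k\ge1$, define $f=z_{k-j}$ and $h=(z_{k-j}-V_{k-j})_+$ on $I_j$. Then $Y_k\ge f-h$ by (8). The power mean inequality, (6) and (4) give

$$\frac{\bar f}{z_k}\ge\Big(\frac1T\sum_{j=0}^{T-1}e^{wj/(T-1)}\Big)^{1+1/T}\ge\gamma^{-1-1/T}\ge\frac{1+\delta}\gamma.$$

Hence $\gamma':=(1+\delta)z_k/\bar f$ satisfies $\gamma'\le\gamma$ and $\gamma'\bar f\le2z_k$.

We have $\|f-\bar f\|\le w_0\sqrt T\,\bar f$. For $w\ge1$ this follows from $\|f\|\le\sqrt T\,\bar f$. For $w<1$ it follows from $|f-\bar f|\le(e^{2w}-1)\bar f\le7w\bar f$. The induction hypothesis, with the Cauchy–Schwarz inequality on each class, gives

$$\|h\|\le D_k+\zeta T\bar f,\qquad \bar h\le(D_k+\zeta T\bar f)/\sqrt T.$$

In particular $\gamma'\bar h\le D_k/\sqrt T+\delta z_k$.

Now $V_k\ge\gamma'PY_k\ge\gamma'P(f-h)$, so

$$z_k-V_k\le D_k/\sqrt T+\gamma'\,|(P-\Pi)(f-\bar f-h)|.$$

Taking norms of positive parts yields

$$D_k\le(T^{-1/2}+\lambda)D_k+3\lambda w_0\sqrt T\,z_k.$$

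Since $T^{-1/2}+\lambda\le\frac14$, we get $D_k\le4\lambda w_0\sqrt T\,z_k=\zeta z_k$. This completes the induction. Finally,

$$\bar Y_J=\bar V_J/\gamma\ge(1-w_0/4)(1+w_0/2)z_J\ge z_J.\qquad■$$

**Theorem 2.** For every $\varepsilon>0$ there is $c_0$ with the following property. Fix $d>c\ge c_0$ and $t\ge0$, and fix $C$, $s_N$ and the auxiliary graphs as in Definition 1. For each $B$, let $\mathcal F(B)$ be any family of at most $e^{s_N}$ relaxation programs making at most $t$ passes. Let $b$ be a standard Gaussian vector independent of $B$, and let $q=0$. Then, w.h.p., the output $y$ of every program in $\mathcal F(B)$ satisfies

$$\|y-y^*\|_2\ge r^{(1+\varepsilon)(t+1)}\|y^*\|_2.$$

**Proof.** Choose an integer $T\ge49$ with $(T+1)/(T-1)<1+\varepsilon$. Put

$$c_0=(48T^2)^2,\qquad \vartheta=r^{2(t+1)(T+1)/(T-1)},$$

and fix a small $\eta>0$. All constants below are independent of $N$ and of the program. All estimates hold w.h.p., uniformly over programs.

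For a matrix $X$ with singular values $\sigma_i$ and for $L>0$, define

$$\|X\|_{(L)}^2=\sum_i\min(\sigma_i^2,L^2)=\min_U\big(\|X-U\|_F^2+L^2\operatorname{rank}U\big).\tag{9}$$

The equality is the Eckart–Young theorem. The second form shows that $\|\cdot\|_{(L)}$ satisfies the triangle inequality. Also $\|X\|_{(L)}\le\min(\|X\|_F,L\sqrt{\operatorname{rank}X})$.

*Step 1: Many paths are blocked.* Merge consecutive steps greedily into *phases* of total load at most $|E|/T$. Every phase except the last has load greater than $|E|/T-s_N$. So for large $N$ there are at most $J=\lfloor tT\rfloor+1$ phases, and we add empty ones to make exactly $J$. Let $E_k$ be the set of edges loaded in phase $k$.

Call a walk in $G\cup H$ *admissible* if its successive $G$-edges lie in sets $E_k$ with nondecreasing $k$. Edges may be crossed in either direction. Call any other walk *blocked*.

Let $P$ move an edge $(u,v)$ first to a uniformly chosen other edge $(u,v')$ at $u$, and then to a uniformly chosen other edge $(u',v')$ at $v'$. Its trajectories list, in reverse order, the row-to-column edges of a uniform non-backtracking walk from a row node to a column node.

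The two moves differ in norm by $1/(c-1)$ and $1/(d-1)$ from averaging over all edges at the node. By Lemma 1,

$$\|P-\Pi\|\le\frac{\sigma_2(|B|)}{\sqrt{cd}}+\frac1{c-1}+\frac1{d-1}\le\frac3{\sqrt c}\le\frac1{16T^2}.$$

An admissible walk gives a passable trajectory. So, by Lemma 6, the walk of random length $2j+1$ is blocked with probability at least $\vartheta$. The squared entries of $\Gamma_\ell$ are proportional to the probabilities of the corresponding walks. Hence

$$\sum_{(v,u):\ \text{path from }u\text{ to }v\text{ blocked}}\Gamma_\ell(v,u)^2\ge\nu(\vartheta-\gamma^{\ell+1})N-o(N).\tag{10}$$

Fix $\ell$ so that $\nu\gamma^{\ell+1}\le\eta^2$ and $C_0\gamma^\ell\le\eta^2$.

*Step 2: A finite group detects the blocked paths.* Colour each edge $e$ of $G$ by the position $(i,j)$ of its block together with the set $\{k:e\in E_k\}$. Let $F$ be the free group on all $cd\,2^J$ possible colours. Let $F_k$ be generated by the colours whose set contains $k$.

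Give each walk a word in $F$, read from left to right. A row-to-column edge of $G$ contributes its colour, and the reverse edge contributes the inverse. An edge of $H$ contributes the identity. The word of an admissible walk lies in $F_1\cdots F_J$.

The word of a non-backtracking walk in $G$ is reduced, because distinct edges at a node lie in distinct blocks. Free reduction only deletes letters, so if this word lies in $F_1\cdots F_J$, then the walk is admissible.

Apply Lemma 3 to all words of length at most $2\ell+1$ outside $F_1\cdots F_J$. We obtain a homomorphism $\varphi$ to a finite group $\mathcal G$ that depends only on $c,d,J,\ell$. Put $\mathcal S=\varphi(F_1\cdots F_J)$. Admissible walks of *every* length have their image in $\mathcal S$, while the blocked paths in (10) do not.

Let $L_0=L_0(c,d,\ell)$ bound the absolute row and column sums of $\Gamma_\ell$. Fix $L=|\mathcal G|L_0$.

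*Step 3: The program is close to a matrix supported on admissible walks.* Before each instruction, copy each operand at its own node and let later instructions use the copy. Every scalar is now used at most twice, and there are at most $C_2N$ scalars.

Let $\Lambda$ be the strictly lower triangular matrix of multipliers. Then $M$ is a submatrix of $(I-\Lambda)^{-1}$. Assign the inputs to phase 1 and write $I-\Lambda=K-\Lambda_1$, where $K$ is the block diagonal part with respect to the phases. Both $\|K\|_2$ and $\|\Lambda_1\|_2$ are at most $a=2C+1$, and

$$(I-\Lambda)^{-1}=\Phi(K^{-1}),\qquad\Phi(X)=\sum_{j<J}(X\Lambda_1)^jX.$$

Let $\delta>0$. Since $\det K=1$, at most $\delta N$ singular values of $K$ are smaller than $\sigma_0=a^{-C_2/\delta}$. Let $\Pi_0$ project onto the left singular vectors belonging to the other singular values. Put

$$W_h=a^{-2}\sum_{i<h}(I-a^{-2}K^TK)^iK^T.$$

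The matrices $K^{-1}\Pi_0$ and $W_h\Pi_0$ differ from $K^{-1}$ and $W_h$ by rank at most $\delta N$. By the singular value decomposition, both have norm at most $1/\sigma_0$, and their difference has norm at most $(1-\sigma_0^2/a^2)^h/\sigma_0$.

Thus $\Phi(K^{-1})-\Phi(W_h)$ is the sum of a matrix of rank at most $2J^2\delta N$ and a matrix whose norm tends to zero uniformly as $h\to\infty$. Let $Z$ be the submatrix of $\Phi(W_h)$ corresponding to $M$. Choosing first $\delta$ and then $h$, we obtain

$$\|M-Z\|_{(L)}\le\eta\sqrt N.\tag{11}$$

The norm of $Z$ is bounded by a constant. A nonzero entry of $W_h$ joins two scalars of the same phase by at most $2h$ dependencies of that phase, taken in either direction. The matrix $\Lambda_1$ leads into a later phase, along a link available in that phase.

Therefore $Z(v,u)\ne0$ only if there is an admissible walk from $u$ to $v$ of length at most $D$, where $D=\max\{(2h+1)J,\,2\ell+1\}$.

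*Step 4: Lifting.* The graph $G\cup H$ has bounded degree. So the absolute row and column sums of $\Gamma_\ell-Z$ are at most a constant $L_1$. Choose a polynomial $\pi$ that is within $\eta^2/c$ of $\min(s,L^2)$ for $s\in[0,L_1^2]$, and put $g=2D\max(1,\deg\pi)$.

Delete $o(N)$ edges as in Lemma 4. In the remaining graph, every closed walk of length at most $g$ has trivial word. Indeed, splitting at repeated nodes reduces this claim to cycles, which lie in $H$, and to walks along one edge and back.

Let $X$ be $\Gamma_\ell-Z$ with all rows within distance $D$ of a deleted edge, in $G\cup H$, set to zero. This affects $o(N)$ rows. If $X(v,u)\ne0$, then all walks of length at most $D$ from $u$ to $v$ have the same word. Denote its image in $\mathcal G$ by $\varphi(v,u)$. For $\chi,\chi'\in\mathcal G$ define

$$\widetilde X\big((v,\chi'),(u,\chi)\big)=\begin{cases}X(v,u),&X(v,u)\ne0\text{ and }\chi'=\chi\,\varphi(v,u),\\0,&\text{otherwise.}\end{cases}$$

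Both $X$ and $\widetilde X$ have norm at most $L_1$. Closed walks of length at most $g$ lift to closed walks, so

$$\operatorname{tr}(\widetilde X\widetilde X^T)^j=|\mathcal G|\operatorname{tr}(XX^T)^j\qquad(0\le j\le\deg\pi).$$

By the choice of $\pi$,

$$\|X\|_{(L)}^2\ge|\mathcal G|^{-1}\|\widetilde X\|_{(L)}^2-2\eta^2N.\tag{12}$$

View $\widetilde X$ as an array of $|\mathcal G|^2$ blocks $\widetilde X_{\chi'\chi}$. A block of any matrix $U$ has rank at most $\operatorname{rank}U$. Since $L^2=|\mathcal G|^2L_0^2$, the second form in (9) gives

$$\|\widetilde X\|_{(L)}^2\ge\sum_{\chi,\chi'}\|\widetilde X_{\chi'\chi}\|_{(L_0)}^2.$$

If $\chi^{-1}\chi'\notin\mathcal S$, then by Steps 2 and 3 the matrix $Z$ contributes nothing to the block. Such a block consists of entries of $\Gamma_\ell$ and has norm at most $L_0$. Its term in the sum is therefore its squared Frobenius norm.

Each entry counted in (10), apart from those in the discarded rows, occurs in $|\mathcal G|$ of these blocks. So (10) and (12) give $\|X\|_{(L)}^2\ge(\nu\vartheta-4\eta^2)N$ for large $N$. Combining this with Lemma 5, (11) and $\operatorname{rank}R=o(N)$, we conclude that

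$$\|\Gamma-M-R\|_{(L)}\ge(\sqrt{\nu\vartheta}-5\eta)\sqrt N.\tag{13}$$

*Step 5: The right-hand side.* Fix $B$ and a program satisfying (13). Put $a_i=\min(\sigma_i^2,L^2)$, where the $\sigma_i$ are the singular values of $\Gamma-M-R$. Then $\|y-y^*\|_2^2\ge\sum_ia_i\xi_i^2$, with independent standard normal $\xi_i$. The lower tail bound of [25, Lemma 1] states that

$$\Pr\Big(\sum a_i\xi_i^2\le\sum a_i-s\Big)\le\exp\Big(-\frac{s^2}{4\sum a_i^2}\Big).$$

For $s=\eta N$ the right side is at most $\exp(-\eta^2N/(4cL^4))$. This survives a union bound over $\mathcal F(B)$.

Since $\|\Gamma\|_2$ is bounded, Lemma 5 shows that $\|y^*\|_2^2/N\to\nu$ in probability. As $\sqrt\vartheta>r^{(1+\varepsilon)(t+1)}$, taking $\eta$ small enough completes the proof. ■

**Remark 2.** The program may be selected from $\mathcal F(B)$ after $b$ is seen. So Theorem 2 also covers Krylov acceleration of the methods in Remark 1, provided the scalars computed from inner products are bounded and are rounded to $o(N)$ bits in total.

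Since $r\ge\rho^2$, a fixed relative accuracy $\delta$ requires

$$t+1\ge\frac{\log(1/\delta)}{2(1+\varepsilon)\log(1/\rho)}.$$

For large $\kappa$ the right side is asymptotic to $\sqrt\kappa\log(1/\delta)/(4(1+\varepsilon))$.

The threshold $c_0$ does not depend on $\gamma$. This gives a similar barrier for positive definite matrices whose number of nonzeros per row is independent of the condition number.

**Corollary 1.** There is an absolute constant $d$ with the following property. Take $B$ as above but with $c=d$. For fixed $\sigma\in(0,1)$ consider

$$\begin{pmatrix}I&-\theta B\\-\theta B^T&I\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},\qquad\theta=\frac{\sigma}{(1+\sigma^2)\sqrt{d-1}}.$$

This matrix is positive definite w.h.p., and its condition number tends to $(1+\sigma)^2/(1-\sigma)^2$. For programs and $b$ as in Theorem 2, w.h.p. $\|y-y^*\|_2\ge\sigma^{5(t+1)}\|y^*\|_2$.

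**Proof.** By Lemma 1, $\|B\|_2\to2\sqrt{d-1}$, which gives the spectral statements.

Put $a=\sigma/\sqrt{d-1}$. Then $a=\theta(1+(d-1)a^2)$ and $\theta da<1$. So on a tree the inverse has entries $\pm a^j/(1-\theta da)$ at distance $j$. Let $\Gamma$ be the block of the inverse that maps $b$ to $y^*$. The truncation argument of Lemma 5 applies to it, and the squared mass at distance $2j+1$ is proportional to $\sigma^{4j}$.

The proof of Theorem 2 uses only this approximation and the boundedness of $\|\Gamma\|_2$. Apply it with $\gamma=\sigma^4$, $\varepsilon=\frac14$ and $d=c_0$, and recall that $r\ge\gamma$. ■

**Remark 3.** Some limit is needed on each of the three resources in Definition 1. If one step may load all of $B$, one pass suffices for any fixed accuracy. If the list may contain all $\exp(O(N\log N))$ possible patterns of $B$, no pass is needed. If $O(N\log N)$ instructions are allowed, all data can be gathered at one node along a fixed binary tree, and again no pass is needed. We do not know whether the bound on the multipliers can be removed.

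## 4. Numerical example

**Example.** Table 1 lists the solution of (3) for several condition numbers. These are values of the formula, not results of experiments. The last column is the asymptotic gain in passes of an optimal relaxation program over optimally tuned GSOR, in the limit of large $c$.

Table 1: The GSOR factor and the optimal factor per pass

| $\kappa$ | $(c-1)/(d-1)$ | GSOR factor $\rho$ | Optimal factor $r$ | $\log r/\log\rho$ |
|---|---|---|---|---|
| 9 | 0.25 | 0.50 | 0.311 | 1.69 |
| 81 | 0.64 | 0.80 | 0.659 | 1.87 |
| 361 | 0.81 | 0.90 | 0.816 | 1.93 |
| 39601 | 0.9801 | 0.99 | 0.980 | 1.99 |

Method (5) does more vector arithmetic per pass than GSOR, so the table does not compare running times. Theorem 1 concerns the random matrices of Section 2, and we do not claim that the factor $r$ can be attained for every $B$ with the same condition number.
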